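# Socio-economic chemical potential beyond potential games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the utilities of moving agents derive from a potential function, each group of agents has a uniform chemical potential in the steady state. It has been suggested that this remains true on large scales without a potential. We settle the question for closed cities in which large non-interacting districts exchange agents, by the logit or Metropolis rule, through blocks carrying an arbitrary given bounded utility, up to additive constants. In the limit of large districts, the chemical potential of a group is uniform in every such city if and only if this group, together with all groups that influence it directly or indirectly, admits a potential. For the other groups, any positive density profile on identical districts is approximated by the steady state of some city. If two or more of these groups interact mutually, in a sense made precise below, their densities can be made to follow any continuous inward-pointing vector field on a box, for all time and with arbitrarily small error. The violation of the potential condition may be arbitrarily weak.

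---

Statistical physics predicts how a conserved quantity is shared between the parts of a system by equating an intensive parameter. Lemoy, Bertin and Jensen [1] carried this idea over to agents who relocate in search of a higher utility $u$. They assumed that the gain of every mover is the increment of one global function, as in potential games [2,3]. The combination $u-T\ln\rho$, where $\rho$ is the density and $T$ the noise level, is then uniform and acts as a chemical potential.

With several groups such a function is exceptional, since any two groups must affect each other in exactly the same way. Ref. [1] therefore asked whether equalization persists without it, and found that it did in a simulation. The proposed explanation was that a closed city carries no obvious macroscopic flux, so that detailed balance might be restored on large scales.

Related work has given evidence in both directions. Driven lattice gases obey the zeroth law for special contacts [4], but show deviations for others [5,6]. Guioth and Bertin obtained sufficient conditions for a chemical potential to exist in the slow-exchange limit, and showed that it generally depends on the contact [7]. Non-reciprocal utilities can produce travelling patterns [8,9], yet non-reciprocity can also vanish under coarse-graining [10]. Broken detailed balance usually generates currents [11], but this ratchet principle has exceptions [12]. To our knowledge, no necessary and sufficient condition on the utility was known.

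Here we obtain such a condition, group by group, for every bounded on-site utility and every $T>0$. The cities we consider consist of well-mixed districts of constant utility, where the chemical potential is unambiguous, joined by interacting blocks. We also show that when the condition fails, no weaker constraint on the steady densities replaces it. Under a mutual interaction hypothesis, the macroscopic dynamics is unconstrained as well.

The last statement is in the spirit of the universality theorems for competing species [13] and for learning in games [14]. In those theorems the interaction is designed to fit the target. Here the interaction is imposed, and only the geography is chosen. Recent related constructions simulate active dynamics with ratchets [15] and approximate functions with networks of reservoirs [16].

## Model and dynamics

There are $m$ groups of agents. The content of a block is a vector $n\in\mathbb N^m$, with $|n|=\sum_i n_i$, and $e_i$ denotes the $i$-th unit vector. We fix bounded functions $U_i(n)$, defined for $n_i\ge1$, and measure utilities in units of $T$. Unindexed letters $c,C$ denote positive constants.

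Blocks are the vertices of a finite graph. An agent with utility $u$ moves to each neighbouring block at rate $W(u'-u)$, where $u'$ is its utility after the move. We assume that $W$ is continuous and nondecreasing, and that

$$W(s)=e^{s}\,W(-s),\qquad W(+\infty)=1. \tag{1}$$

This covers the logit rule $1/(1+e^{-s})$ used in [1] and the Metropolis rule $\min(1,e^s)$. It implies $W>0$ and $W(-\infty)=0$.

A *city* has finitely many *districts* $a$ and *junctions* $q$. At scale $K$ it is built as follows.

- District $a$ is a complete graph on $K_a=\lceil C_aK\rceil$ blocks, with $C_a>0$. On each of them group $i$ has a constant utility $v_{ai}\in\mathbb R$.
- Junction $q$ is a single block with utilities $U_i(n)+V_{qi}$, where $V_{qi}\in\mathbb R$. It is adjacent to $\lceil c_{aq}K\rceil$ blocks of district $a$. We call $c_{aq}\in[0,C_a]$ the *strength* of this contact.
- The graph is connected and contains $\lceil M_iK\rceil$ agents of group $i$, with $M_i>0$.

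With the logit rule, these are closed systems of the general class introduced in [1]. Each has a unique steady state. We let $K\to\infty$ with all other data fixed.

Let $\rho^K_{ai}$ be the number of agents of group $i$ per block in district $a$. The activity and the chemical potential associated with a density $\rho_{ai}$ are

$$z_{ai}=\rho_{ai}e^{-v_{ai}},\qquad \lambda_{ai}=v_{ai}-\ln\rho_{ai}-1=-\ln z_{ai}-1 .$$

Junctions relax much faster than districts. Fix one, drop the index $q$, and put $u_i=U_i+V_i$. At frozen densities and on the time scale $1/K$, its content is a Markov chain with rates

$$
\begin{aligned}
n\to n-e_i:&\quad n_i\sum_a c_a\,W(v_{ai}-u_i(n)),\\
n-e_i\to n:&\quad e^{u_i(n)}\sum_a c_a\,z_{ai}\,W(v_{ai}-u_i(n)).
\end{aligned}\tag{2}
$$

We use the following facts repeatedly. If group $i$ arrives at rate at most $b$ and each of its agents leaves at rate at least $d>0$, then $n_i$ is dominated by an infinite-server queue. The chain thus has a stationary law $\pi$, under which $n_i$ is stochastically smaller than a Poisson variable of mean $b/d$. This law is unique because the empty state is always accessible. By tightness and uniqueness, $\pi$ and its moments depend continuously on the rates, as long as such bounds hold uniformly.

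The mean flux of group $i$ from the junction into district $a$ is

$$J_{ai}=c_a\sum_{n:\,n_i\ge1}W(v_{ai}-u_i(n))\left[n_i\pi(n)-z_{ai}e^{u_i(n)}\pi(n-e_i)\right]. \tag{3}$$

Stationarity gives $\sum_aJ_{ai}=0$. Multiplying all strengths of a junction by one factor multiplies its fluxes by this factor. We may therefore ignore the constraint $c_{aq}\le C_a$, since a strong junction can be replaced by many weak copies.

The macroscopic equation is

$$C_a\dot\rho_{ai}=\sum_qJ^{(q)}_{ai}(\rho) \tag{4}$$

on the compact set $\mathcal P=\{\rho\ge0:\ \sum_aC_a\rho_{ai}=M_i\text{ for all }i\}$.

**Lemma 1.** *Suppose that $E|n_q(0)|^2$ is bounded in $K$ for each junction, as is the case in the steady state. Then the laws of the paths $\rho^K$ are tight, and every limit is carried by solutions of (4) in $\mathcal P$.*

*Proof.* We follow the averaging method of Kurtz [17]. Agents enter a junction at total rate at most $CK$, and each leaves at rate at least $cK$. Hence

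$$\tfrac{d}{dt}E|n_q|^2\le K\,(C-c\,E|n_q|^2).$$

This bounds $E|n_q|^2$ at all times, and also in the steady state.

Let $Y$ be the number of agents of group $i$ on the blocks of $a$ adjacent to $q$, and put $Z=Y-\lceil c_{aq}K\rceil\rho^K_{ai}$. Moves inside the district give $Z$ the drift $-W(0)K_aZ$ and have total rate $O(K^2)$. Moves involving junctions have total rate $O(K(1+\sum_q|n_q|))$. Every move changes $Z$ by at most one, and $|Z|\le CK$. Thus $\frac d{dt}EZ^2\le-cK\,EZ^2+CK^2$, and $\int_0^tE(Z/K)^2ds\to0$. In time integrals we may therefore replace $Y/K$ by $c_{aq}\rho^K_{ai}$.

The increment of $\rho^K$ is the sum of a martingale of variance $O(t/K)$ and the integral of a drift bounded in $L^2$. So $\rho^K$ is tight, with continuous limits. The occupation measures $ds\,\delta_{n_q(s)}$ are tight too. Take a joint limit $(\rho,\Gamma_q)$.

Dynkin's formula for a finitely supported function of $n_q$, divided by $K$, shows that for almost every $s$ the time-$s$ section of $\Gamma_q$ is stationary for (2) at the densities $\rho(s)$. It therefore equals $\pi$. The drift of $\rho^K$ grows linearly in $n_q$, so the second moment bound allows us to pass to the limit in it. This gives (4). ∎

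All statements below hold for every solution of (4), so uniqueness of solutions will not be needed.

## Which chemical potentials survive

For $j\neq i$, say that $j$ *influences* $i$ if $U_i(n+e_j)\ne U_i(n)$ for some $n$ with $n_i\ge1$. Let $A(i)$ consist of $i$ and all groups from which a chain of influences leads to $i$. The utilities of the groups in $A(i)$ depend only on the numbers of agents of these groups.

We say that $A(i)$ *has a potential* if there is a function $\Phi$ on $\mathbb N^{A(i)}$ such that

$$U_j(n)=\Phi(n)-\Phi(n-e_j)\qquad\text{for all } j\in A(i)\text{ and } n_j\ge1. \tag{5}$$

Otherwise we call group $i$ *driven*. A district is *standard* if $C_a=1$ and $v_{ai}=0$ for all $i$. Our main result is the following.

**Theorem 1.** *Let $U$ be bounded and let $W$ be as above.*

*(a) If $i$ is not driven, then in the steady state of every city $\lambda_{ai}-\lambda_{bi}\to0$ in probability as $K\to\infty$, for all districts $a,b$.*

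*(b) Let $x^*\in(0,\infty)^{D\times m}$ be any profile such that $x^*_{ai}$ is independent of $a$ whenever $i$ is not driven. For every $\varepsilon>0$ there is a city containing standard districts $1,\dots,D$ whose steady state satisfies*

$$P\Big(\max_{a\le D,\ i}|\rho^K_{ai}-x^*_{ai}|<\varepsilon\Big)\to1\qquad(K\to\infty).$$

Under (5), influence within $A(i)$ is symmetric. If no group is driven, the sets $A(i)$ therefore partition the groups into non-interacting classes, whose potentials can be added. Conversely, a potential for all groups restricts to each $A(i)$. Hence **all chemical potentials equalize in all cities if and only if $U$ has a potential.**

Part (b) also rules out a corrected definition of the chemical potential. A continuous function of the densities in a standard district that is equalized in all cities cannot depend on the density of any driven group.

For the dynamics we need a slightly stronger notion than influence. For $j\ne i$, say that $i$ *notices* $j$ if $U_i(e_i+ke_j)$ is not constant in $k\ge0$. Below, $|\cdot|$ is the maximum norm on density vectors.

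**Theorem 2.** *Let $S$ be a set of at least two driven groups on which the relation "notices" is strongly connected. Let $B=[x_-,x_+]^{D\times S}$ with $0<x_-<x_+$, and let $F$ be a continuous vector field on $B$ pointing strictly inward on every face.*

*For every $\varepsilon>0$ there are a time $t_0$ and a city containing standard districts $1,\dots,D$ such that $x=(\rho_{ai})_{a\le D,\,i\in S}$ satisfies*

$$x(t)\in B,\qquad|\dot x(t)-F(x(t))|<\varepsilon \tag{6}$$

*for all $t\ge t_0$, along every solution of (4). For each $x_0\in B$ there is an initial state with $x(0)=x_0$ from which (6) holds for all $t\ge0$.*

Two groups that notice each other thus face a sharp alternative. Either they have a potential, or suitable cities make them oscillate forever, or hold them near any number of alternative profiles. Since (6) holds for all time, this is not a transient fed by the initial condition.

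*Proof of Theorem 1(a).* This is the argument of [1]. The groups in $A(i)$ evolve autonomously. Let $L$ be the sum of $\Phi(n_q)+V_q\cdot n_q$ over junctions and of $v_a\cdot n$ over district blocks, counting only these groups. Each move changes $L$ by the mover's gain. By (1), the weights $e^L/\prod n!$ satisfy detailed balance, the product running over blocks and groups.

Given the contents of the junctions, the remaining agents of group $i$ are therefore placed independently, each block of $a$ having weight $e^{v_{ai}}$. The junctions hold $O(1)$ agents on average. The law of large numbers gives $z_{ai}\to M_i/\sum_bC_be^{v_{bi}}$ for every $a$. ∎

The next three sections prove the remaining statements. We first show how to assemble junctions as one assembles electrical components. We then show that every driven group can be pumped, and finally use the pumps to power a circuit that computes $F$.

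## Cities as circuits

We temporarily allow a district or a junction to exclude some groups, which amounts to a utility $-\infty$. Exclusions are removed in Lemma 3.

A *node* is a district admitting a single group, called its *colour*. Its utility $v$ is its *type*. We also regard the pairs $(a,i)$ in the $D$ standard districts as nodes of type $0$, and call them *observed*. By (4), the activity of a node obeys $C_ae^{v}\dot z=\sum J$. We call $C_ae^v$ its *capacity*.

Three kinds of *elements* will supply a flux $G$ to a node $k$ of colour $i$.

**Link.** Here $G=g(z_b-z_k)$, where $g>0$ and $b$ is a node of colour $i$, called the *feed*.

**Valve.** Here $G=\kappa_{ij}(\theta z_l)(z_b-z_k)$, where $\theta>0$, the feed $b$ has colour $i$, and $l$ is a node of colour $j\ne i$, called the *gate*. The function $\kappa_{ij}$ is

$$\kappa_{ij}(y)=\sum_{s\ge0}\pi_y(s)\,e^{U_i(e_i+se_j)},\qquad \pi_y(s)\propto\frac{y^s}{s!}\exp\sum_{r=1}^sU_j(re_j), \tag{7}$$

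with $\pi_y$ a probability law. It is smooth on $[0,\infty)$ and lies between two positive constants.

**Probe.** Take a junction admitting $i$, in contact with some nodes other than $k$, called the feeds. There must be at least one feed for each admitted group. With $\pi$ its stationary law and $v$ the type of $k$, put $G=\alpha-\beta z_k$, where

$$\alpha=\sum_n n_i\pi(n)W(v-u_i(n)),\qquad\beta=\sum_n\pi(n-e_i)e^{u_i(n)}W(v-u_i(n)). \tag{8}$$

Observed nodes will take part in links only.

**Lemma 2.** *For each element there are junctions, indexed by small $\eta>0$ and in contact only with $k$, the feeds and the gate, whose fluxes $G^\eta$ into $k$ converge locally uniformly to $G$ as $\eta\to0$. For all nonnegative activities,*

$$G^\eta\le\Lambda\max_{\text{feeds }b}z_b-z_k/\Lambda, \tag{9}$$

*with $\Lambda$ independent of $\eta$. The flux into the gate is zero. The flux into a feed is at most $C(\eta)\max z$ in absolute value.*

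*Proof.* For a valve, let the junction admit only $i$ and $j$. Take $V_i=\ln\eta$, $V_j=\ln\theta$, and three contacts of strength $2/\eta$. For both contacts of colour $i$, the factor $W$ in (3) is $1+o(1)$ uniformly in $n$. Put $Q=\sum_n\pi(n)e^{U_i(n+e_i)}$. Eliminating the mean of $n_i$ with $J_b+J_k=0$ gives

$$G^\eta=Q\,\big[(1+o(1))z_b-(1+o(1))z_k\big],$$

uniformly in all activities. Since $Q$ lies between positive constants, (9) follows.

After division by $2/\eta$, the rates (2) converge to those of a chain in which group $i$ never arrives and $n_j$ has the stationary law $\pi_{\theta z_l}$. Hence $Q\to\kappa_{ij}(\theta z_l)$ locally uniformly. The gate is the only contact of its colour, so its flux vanishes. For a link, omit the gate and rescale the strengths.

For a probe, attach $k$ to the given junction with strength $\eta$, then divide all strengths by $\eta$. The flux is $\alpha^\eta-\beta^\eta z_k$, with coefficients (8) computed in the perturbed stationary law. They converge by continuity. Moreover $\beta^\eta\ge c$, and the Poisson bound gives $\alpha^\eta\le C(\max_bz_b+\eta z_k)$. This proves (9).

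In all cases, the bound on the flux into a feed follows from (3) and the Poisson bound. ∎

A *circuit* is a finite set of nodes of three kinds.

- There is one *master* of each colour $i$, with a prescribed value $r_i>0$.
- There are the observed nodes, whose activities form a vector $x$. Each carries a single link with $g=1$. We denote their feeds collectively by $o$.
- The other nodes are *auxiliary*. Each carries one or more elements, whose sum we write as $G_k=\alpha_k-\beta_kz_k$. The coefficients are continuous functions of the activities of the feeds and gates, and $\beta_k\ge c$.

We require three properties.

1. The nodes have integer levels $\ell_k$. The masters, and only they, have the lowest level $\ell_{\min}$. Observed nodes have level $0$. Every feed has a lower level than the node it feeds.
2. The auxiliary nodes can be ordered so that the feeds and gates of each are masters, observed nodes or earlier auxiliary nodes. With the masters at their values, the equations $G_k=0$ then define recursively a *value* $\bar z_k(x)$ for each auxiliary node.
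3. The feeds of a probe have values independent of $x$. All values are then smooth functions of $x\ge0$.

The level of a gate is unrestricted, because a gate loses no agents. This is what will permit feedback.

**Lemma 3.** *Fix a circuit, numbers $\gamma_0,\varepsilon>0$, and a compact set $X_0$ of vectors $x\geq0$. There are a time $t_0$ and a city without exclusions, containing the $D$ standard districts, such that*

$$|\dot x-\gamma_0(\bar z_o(x)-x)|<\varepsilon \tag{10}$$

*for $t\ge t_0$ along every solution of (4). For each $x_0\in X_0$ there is an initial state with $x(0)=x_0$ from which (10) holds for all $t\ge0$.*

*Proof.* **Scaling.** We choose successively a large $\gamma$, a small $\eta$ and a small $\delta$. Put $\gamma_k=\gamma$ for auxiliary nodes and $\gamma_k=\gamma_0$ for observed ones. Give node $k$ the capacity $\delta^{\ell_k}$. Realize its elements by Lemma 2, with all strengths multiplied by $\gamma_k\delta^{\ell_k}$. Take $M_i=r_i\delta^{\ell_{\min}}$.

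A node feeds only nodes of higher level. Hence, for every node other than a master,

$$|\dot z_k-\gamma_kG^\eta_k|\le\delta\,C(\gamma,\eta)\max z .$$

By conservation of mass, the activity of the master of colour $i$ lies between $r_i-C\delta\max z$ and $r_i$.

**A priori bound.** Choose $\Lambda\ge1$ so that (9) holds for every sum $G_k^\eta$. Put

$$\omega_k=(2\Lambda^2)^{\ell_k-\ell_{\min}},\qquad\|z\|=\max_kz_k/\omega_k .$$

If $\|z\|>\max_ir_i$, a node attaining this maximum is not a master, and (9) gives $G_k^\eta\le-\omega_k\|z\|/(2\Lambda)$. For small $\delta$, the norm therefore decreases exponentially as long as it exceeds $\max_ir_i$.

Fix $R_0>\max_ir_i$ such that the box $\{\|z\|\le R_0\}$ contains the values of all nodes for every $x\in X_0$. This box is forward invariant and does not depend on $\gamma,\eta,\delta$. Since $\mathcal P$ is compact, all solutions enter it before a common time $t_1$.

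**Tracking.** Given $\gamma$, choose $\eta$ and then $\delta$ so that, in the box, $|\dot z_k-\gamma_kG_k|\le1/\gamma$ and the masters are within $1/\gamma$ of their values. Then $\dot x$ is bounded independently of $\gamma$. For an auxiliary node, the error $d_k=z_k-\bar z_k(x)$ satisfies

$$\dot d_k=-\gamma\beta_kd_k+\gamma\,[\alpha_k-\beta_k\bar z_k(x)]+O(1).$$

The bracket is uniformly continuous on the box, and vanishes when the feeds and gates of $k$ are at their values. If it is at most $\zeta$ in absolute value from time $t'$ on, then for $t\ge t'$

$$|d_k(t)|\le|d_k(t')|\,e^{-c\gamma(t-t')}+C(\zeta+1/\gamma).$$

By induction along the order in property 2, $\sup_{t\ge t_1+1}|d_k(t)|\to0$ as $\gamma\to\infty$, uniformly over solutions. The same holds for the supremum over $t\ge0$ if $x(0)\in X_0$, all $d_k(0)=0$, and the masters hold the remaining mass. For large $\gamma$, both assertions thus hold with $\varepsilon/2$ in the city with exclusions.

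**Removing exclusions.** For each district and each group $i$ that it excludes, add a junction admitting only $i$, in contact with this district and with the master of colour $i$. These junctions carry no flux in the city with exclusions. The resulting graph is connected.

Now replace every constant $-\infty$ by $-N$, and let $N\to\infty$. Written in terms of densities, the rates (2) converge, and the departure rates per agent stay bounded below. The vector field (4) therefore converges uniformly on $\mathcal P$.

In the limit, no agent moves from a place that admits it to one that excludes it. Let $s$ be the total mass of agents in districts that exclude them. No junction increases $s$, and the added junctions give $\dot s\le-cs$. On $\{s=0\}$ the limit field is that of the city with exclusions. Any solution of the limit equation in $\mathcal P$ defined for all real times thus has $s\equiv0$, and satisfies (10) with $\varepsilon/2$ at all times.

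It follows that, for some $t_0$ and all large $N$, every solution satisfies (10) after $t_0$. Otherwise there would be violations at times tending to infinity, along a sequence $N\to\infty$. Shifting these times to zero and applying the Arzelà–Ascoli theorem would contradict the preceding paragraph. The same compactness argument on $[0,t_0]$, for the initial states described above, gives the second assertion. ∎

## Pumping a driven group

A *rail* is a master, or an auxiliary node built from the masters by links and probes alone. Its value is a constant.

**Lemma 4.** *If $i$ is driven, there are rails of colour $i$ with any type and any positive value.*

*Proof.* Let $R_i$ be the set of values of rails of colour $i$. One link copies a value to a node of any type, and two links produce convex combinations. So $R_i$ is an interval containing $r_i$, and types can be chosen freely.

The rates (2) are unchanged if we add $s$ to $V_i$ and to the types of all contacts of colour $i$, while multiplying their activities by $e^{-s}$. In designing a junction we may therefore normalize any one available value of each colour to $1$.

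Consider a junction fed by rails, with $V=0$ and all feeds of colour $i$ at activity $1$. Put

$$\Delta_i(n)=n_i\pi(n)-e^{U_i(n)}\pi(n-e_i),\qquad\Sigma_i(v)=\sum_{n:\,n_i\ge1}W(v-U_i(n))\,\Delta_i(n).$$

By (8), $\Sigma_i(v)=\alpha-\beta$ for a probe of type $v$. Call $i$ *pumped* if there is such a junction with a single feed of colour $i$ and with $\Sigma_i\not\equiv0$. The lemma follows from three steps, the last being applied along a chain of influences leading to $i$.

**Step 1: if $i$ is pumped, then $R_i=(0,\infty)$.** Let the feed have type $v_0$ and strength $c_0$, and let $\Sigma_i(v_1)\ne0$. Add a second feed of activity $1$, type $v_1$ and small strength $c_1$. By continuity we still have $\Sigma_i(v_1)\neq0$. The two fluxes of colour $i$ sum to zero, so

$$c_0\Sigma_i(v_0)+c_1\Sigma_i(v_1)=0 .$$

One of the two probe types thus has $\alpha/\beta>1$, and the other has $0<\alpha/\beta<1$. Any element of $R_i$ could have been normalized to $1$. Hence the interval $R_i$ is stable under multiplication by both ratios, and equals $(0,\infty)$.

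**Step 2: if $A(i)$ has no potential, some group in $A(i)$ is pumped.** Take a junction admitting exactly the groups of $A(i)$, each with one feed of type $0$, activity $1$ and strength $1$. Suppose that $\Sigma_j\equiv0$ for every $j\in A(i)$.

The signed measure $\mu_j=\sum_n\Delta_j(n)\,\delta_{U_j(n)}$ is finite and compactly supported. By (1), $dW$ is a probability measure, and $\Sigma_j$ is the distribution function of $dW*\mu_j$. The Fourier transform of $dW$ is nonzero near the origin, and that of $\mu_j$ is entire. Hence $\mu_j=0$.

Put $\Phi(n)=\ln\big(\pi(n)\prod_jn_j!\big)$. The balance equation at $n$ gives $\pi(n)\ge c\,\pi(n-e_j)/(1+|n|)$, so that $|\Phi(n)|\le C(1+|n|)^2$. The sums below therefore converge absolutely. The entropy production of the junction, in Schnakenberg's form [18], is

$$
\begin{aligned}
&\sum_{j,n}W(-U_j(n))\,\Delta_j(n)\ln\frac{n_j\pi(n)}{e^{U_j(n)}\pi(n-e_j)}\\
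&\qquad=\sum_{j,n}W(-U_j(n))\,\Delta_j(n)\,[\Phi(n)-\Phi(n-e_j)]-\sum_j\int u\,W(-u)\,\mu_j(du).
\end{aligned}
$$

The first sum on the right vanishes, because $W(-U_j(n))\Delta_j(n)$ is the net stationary probability flow from $n$ to $n-e_j$. The second vanishes because $\mu_j=0$. Each term on the left is nonnegative, and is zero only if $\Delta_j(n)=0$. So all $\Delta_j$ vanish, which is exactly (5). This is a contradiction.

**Step 3: if $R_j=(0,\infty)$ and $j$ influences $i$, then $i$ is pumped.** We use the rails of colour $j$ to make $n_j$ fluctuate independently of all utilities. Take a junction admitting all groups, with the following feeds.

| colour | type | activity | strength |
|---|---|---|---|
| $j$ | $-N$ | $e^{N}$ | $N^2$ |
| $j$ | $N$ | $e^{-N}$ | $N^2$ |
| $i$ | $-N$ | $1$ | $Ne^{N}$ |
| each other colour | $0$ | $1$ | $1$ |

By (1) and (2), the rates are as follows, up to factors $1+o(1)$ uniform in $n$ as $N\to\infty$. Group $j$ arrives at rate $N^2$ and leaves at rate $N^2n_j$. Group $i$ arrives at rate $N$ and leaves at rate $Nn_ie^{-U_i(n)}$. The arrival rates and the departure rates per agent of the other groups lie between positive constants.

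The Poisson bounds are uniform in $N$. Along a subsequence, $\pi$ thus converges together with its moments. We identify the limit by applying stationarity to three classes of test functions.

First, take finitely supported functions of $n$ and divide by $N^2$. This shows that in the limit $n_j$ is Poisson of mean one, independent of the vector $\bar n$ of the other coordinates. Let $\bar\pi$ be the limit law of $\bar n$, and let $\langle\cdot\rangle$ denote the average over $n_j$ at fixed $\bar n$.

Second, take finitely supported functions of $\bar n$ and divide by $N$. This gives the balance equations of a birth and death chain in $n_i$, and hence

$$n_i\langle e^{-U_i}\rangle\,\bar\pi(\bar n)=\bar\pi(\bar n-e_i). \tag{11}$$

Third, take the indicator of a value $n'$ of the coordinates other than $i$ and $j$, if there are any. For their marginal law this gives $(1+|n'|)\pi(n')\ge c\,\pi(n'\pm e_l)$, uniformly in $N$. The limit marginal is therefore positive everywhere, and by (11) so is $\bar\pi$.

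Since $W(N-U_i)\to1$ uniformly, (11) yields

$$\Sigma_i(N)\to\sum_{\bar n:\,n_i\ge1}\bar\pi(\bar n-e_i)\left[\frac1{\langle e^{-U_i}\rangle}-\langle e^{U_i}\rangle\right].$$

By Jensen's inequality each bracket is nonpositive. At least one is negative, because $j$ influences $i$. So $\Sigma_i(N)<0$ for some finite $N$. ∎

*Proof of Theorem 1(b).* Take $r_i=x^*_{1i}$. Feed each observed node $(a,i)$ by a rail of value $x^*_{ai}$. This rail is the master if $i$ is not driven, and is provided by Lemma 4 otherwise.

Lemma 3 gives a city in which $|\dot x-(x^*-x)|<\varepsilon/2$ after time $t_0$. All solutions then satisfy $|x-x^*|\le3\varepsilon/4$ after a common time. In the steady state, the law of $\rho^K(t)$ does not depend on $t$, so Lemma 1 concludes the proof. ∎

## Prescribing the dynamics

We now assume the hypothesis of Theorem 2. The observed nodes of groups outside $S$ are fed by their masters and play no further role, so we let $x$ denote only the coordinates with colours in $S$.

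A link fed by the observed node $(a,k)$ produces an auxiliary node of value $x_{ak}$. We give these copies level $1$ and use them only as gates. All other auxiliary nodes get negative levels.

Let $i,j\in S$, with $i$ noticing $j$. Let $p=p(i,j)$ be the least integer such that $U_i(e_i+pe_j)\ne U_i(e_i)$. By (7),

$$\phi(y):=\frac{\kappa_{ij}(y)}{\kappa_{ij}(y)+\kappa_{ij}(0)}=\tfrac12\big(1+\chi y^p+O(y^{p+1})\big),\qquad\chi\ne0. \tag{12}$$

Give a node of colour $i$ a valve fed by a node $b$, and a link with $g=\kappa_{ij}(0)$ fed by a rail of value $r_-$. If the gate has value $y$, the new node has value

$$r_-+\phi(\theta y)\,(\bar z_b-r_-).$$

Exchanging the two feeds replaces $\phi$ by $1-\phi$. A *cascade* of such nodes, starting from a rail of value $r_+>r_-$, therefore has the final value

$$r_-+(r_+-r_-)\prod_l\phi_l , \tag{13}$$

where each factor $\phi_l$ is $\phi(\theta_ly_l)$ or $1-\phi(\theta_ly_l)$, as we choose. The gates may differ from one stage to the next, and so may their colours. By Lemma 4, the numbers $0<r_-<r_+$ are arbitrary. Any finite succession of copies, rails and cascades satisfies properties 1–3 of a circuit.

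**Lemma 5.** *Let $i\in S$ and $X=[0,R]^{D\times S}$. Every positive continuous function on $X$ is a uniform limit of values of auxiliary nodes of colour $i$ built in this way.*

*Proof.* Let $\mathcal F_i$ be the set of these uniform limits. Let $\mathcal E_i$ be the set of functions

$$\exp\Big(\tau_0+\sum_l\tau_l\,f_l^{\,p(i,j_l)}\Big),$$

where the sum is finite, the $\tau_l$ are real, $i$ notices $j_l\in S$, and $f_l\in\mathcal F_{j_l}$.

We claim that $\mathcal E_i\subset\mathcal F_i$. For $\tau\neq0$, take $\theta^p=|\tau|/(N|\chi|)$. By (12), one of $(2\phi(\theta y))^N$ and $(2-2\phi(\theta y))^N$ converges to $e^{\tau y^p}$, locally uniformly in $y$. Concatenate such cascades in (13), absorb the constant factors into $r_+-r_-$, and let $r_-\to0$. Approximating each $f_l$ by the value of a gate proves the claim.

Each $\mathcal E_j$ contains the positive constants and is closed under products and real powers. It also separates the points of $X$. Indeed, $x_{ak}\in\mathcal F_k$, and applying the claim along a path from $k$ to $j$ gives a strictly increasing function of $x_{ak}$ in $\mathcal E_j$. By the Stone–Weierstrass theorem, the linear span of $\mathcal E_j$ is dense in $C(X)$.

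Choose $j\in S$ noticed by $i$. Each element of $\mathcal E_j$ is the $p(i,j)$-th power of an element of $\mathcal F_j$. Hence $\mathcal E_i$ contains the exponential of every function in this dense span. ∎

*Proof of Theorem 2.* Let $\Pi$ be the nearest-point projection onto $B$. Since $F$ points strictly inward, for large $\gamma_0$ the map

$$f(x)=\Pi x+F(\Pi x)/\gamma_0$$

takes its values in $[x_-+\varepsilon',x_+-\varepsilon']^{D\times S}$, for some $\varepsilon'\in(0,1)$. We may assume $\varepsilon<\gamma_0\varepsilon'$.

Lemma 5 controls a circuit only on a bounded set, so we first bound its output. For each $i\in S$, choose $j\in S$ noticed by $i$. By (12) and smoothness, $\phi$ is strictly monotone on some compact interval $I\subset(0,\infty)$. Take $r_-=x_-/2$, and choose $N$ and $r_+$ so that

$$\psi(y)=r_-+(r_+-r_-)\phi(y)^N$$

maps $I$ onto an interval containing $[x_-,x_+]$. This is possible because $(\max_I\phi/\min_I\phi)^N\to\infty$. Note that $\psi\le r_+$ everywhere. Let $R-1$ be the largest of the numbers $r_+$ so chosen.

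By Lemma 5, we can approximate $(\psi|_I)^{-1}\circ f_{ai}$ on $X=[0,R]^{D\times S}$ by the value of a node of colour $j$. Use this node as the gate of the cascade $\psi$, and let the last node of the cascade feed the observed node $(a,i)$. We obtain a circuit with

$$\bar z_o\le R-1\ \text{ everywhere},\qquad|\bar z_o-f|<\frac{\varepsilon}{2\gamma_0}\ \text{ on }X.$$

Apply Lemma 3 with accuracy $\varepsilon/2$ and initial values in $B$. Once (10) holds, each coordinate satisfies $\dot x_{ai}\le\gamma_0(R-\frac12-x_{ai})$. So $x$ enters $X$ within a time independent of the solution, and stays there.

In $X$ we have $|\dot x-\gamma_0(f(x)-x)|<\varepsilon$. Since $\varepsilon<\gamma_0\varepsilon'$, the solution likewise enters $B$ within a uniform time and stays there. On $B$ we have $\gamma_0(f(x)-x)=F(x)$, which gives (6).

For the initial states provided by Lemma 3, $x(0)$ lies in $B\subset X$, and these inequalities hold from time zero. ∎

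## Urban model with two income groups

The model of rich ($i=1$) and poor ($i=2$) households in [1] has

$$U_i(n)=-\sigma_ip_0\ln\big(1+(a_in_1+b_in_2)/H\big),$$

with housing surfaces $\sigma_1>\sigma_2$. Income and commuting costs enter the additive constants. In place of a hard capacity, we let prices saturate by replacing $n_j$ with $\min(n_j,H)$. The utilities are then bounded.

For $a_i=\sigma_1$ and $b_i=\sigma_2$, a potential exists to leading order in $1/H$ [1]. The exact condition (5), at $n=(1,1)$, would require the chords of $\ln(1+s/H)$ over $[\sigma_1,\sigma_1+\sigma_2]$ and over $[\sigma_2,\sigma_1+\sigma_2]$ to have equal slopes. Strict concavity forbids this. At every finite $H$, both groups are therefore driven and notice each other, and Theorem 2 applies.

The simulations of [1] without a potential used $a_i=1$ and $b_i=0$, so that prices depend on the rich alone. The rich are then not driven, while the poor are. In this case no elaborate city is needed.

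**Proposition.** *Take $a_i=1$, $b_i=0$ and the logit rule. Place districts $1,\dots,D$ on a line, with one junction between consecutive districts. Suppose that $v_{a2}$ strictly decreases with $a$, as it does when commuting to the centre is costly. In the steady state, as $K\to\infty$, the $\lambda_{a1}$ converge to a common value, while the $\lambda_{a2}$ converge to a strictly decreasing sequence.*

*Proof.* The statement on the rich was obtained in the proof of Theorem 1(a). Their densities are constant along every limit of the steady state. Given the rich, the poor move independently, so their outward flux across a junction is $Az_{a2}-A'z_{a+1,2}$ with constants $A,A'>0$. Equation (4) for the poor is the forward equation of an irreducible chain on a path. Its solutions converge uniformly to the state with $z_{a+1,2}/z_{a2}=A/A'$. By Lemma 1, it remains to show that the outward flux is positive when both activities equal one.

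The number $X_t$ of rich agents in the junction is a reversible birth and death chain, with generator $\mathcal A$, birth rates $b(k)$ and stationary law $\pi$. The utility $u(k)$ of the poor is nonincreasing, with $u(0)>u(1)$. Let $w_{\rm in}(k)$ and $w_{\rm out}(k)$ be their departure rates per agent towards the two districts, and put $w=w_{\rm in}+w_{\rm out}$. They arrive at rate $we^u$. By reversibility,

$$h(k):=E[n_2\mid n_1=k]=E_k\int_0^\infty(we^u)(X_t)\,e^{-\int_0^tw(X_s)ds}\,dt ,$$

and hence $\mathcal Ah=w(h-e^u)$. After the time change by $w$, $h$ is the mean of $e^u$ for a birth and death chain stopped at an independent exponential time. Monotone coupling shows that $h$ is strictly decreasing.

For the logit rule, $w_{\rm out}/w_{\rm in}$ is proportional to $(e^{v_{a2}}+e^u)/(e^{v_{a+1,2}}+e^u)$, which strictly decreases with $u$. So $\xi=w_{\rm out}/w$ is nondecreasing in $k$ and not constant. The outward flux is

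$$\sum_k\pi(k)\,\xi(k)\,\mathcal Ah(k)=-\sum_k\pi(k)b(k)\,[\xi(k+1)-\xi(k)]\,[h(k+1)-h(k)]>0 .\qquad∎$$

## Discussion

Within the class of cities considered here, the potential condition of [1] is necessary as well as sufficient for all chemical potentials to equalize. Conservation of agents and the absence of external reservoirs do not restore detailed balance on large scales.

Nor do they prevent macroscopic fluxes. In the city of Theorem 1(b), join two standard districts of different densities by a weak junction realizing a link. By the compactness argument ending the proof of Lemma 3, the densities change little. The new junction then carries a steady flux proportional to $K$.

There is no conflict with the simulations of [1], which used another geometry and $H=200$. In the mean-field equations obtained as $H\to\infty$ on a fixed graph, utilities do not fluctuate. At a rest point, the density of each group is stationary for a reversible walk in frozen utilities, so that $\rho\propto e^{u}$ with or without a potential. The pumps above come from fluctuations of the utility. Their effect may be small in each block, but a city can accumulate it without limit.

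The decision rule also matters. Suppose that agents leave at rate $e^{-u}$, whatever their destination. The ratio of forward to backward rates is the same as in (1), but the flux becomes

$$J_{ai}=c_a\big(E[n_ie^{-u_i}]-z_{ai}\big).$$

Since $\sum_aJ_{ai}=0$, the expectation is a fixed weighted mean of the adjacent activities. Equation (4) is then a linear diffusion, and all activities equalize for every $U$. This is the mechanism behind the contacts of Sasa and Tasaki [4] and the no-pumping theorems [19,20]. Theorem 1 is therefore not a consequence of broken detailed balance alone.

Our cities use well-mixed districts, junctions of growing degree and group-dependent additive constants, and we give no bound on their complexity. Theorem 2 does not say which invariant set of the macroscopic dynamics the steady state selects. It remains open how much of this freedom survives on a planar lattice in which every block interacts.
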